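# Spectral Clustering for Functional Data: Exact Misclassification Risk and Bayes Efficiency under Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spectral clustering of functional data often makes fewer errors than k-means, but existing theory does not say which curves it misclassifies, or how many. We answer these questions when the number of clusters is fixed and known and the error rate tends to zero. Under conditions on the inverse degree, the within-cluster spectral gap and the overlap, the algorithm reproduces a supervised kernel classifier, apart from near ties and a small exceptional set. For Gaussian clusters with a common covariance of small effective dimension, this classifier is Fisher's discriminant with a ridge equal to the squared bandwidth, which yields the exact risk. We then show that, after a reweighting of the last step, the ratio of the error rate to the Bayes risk tends to one whenever the expected number of Bayes errors diverges. This holds for separated, connected clusters of arbitrary shape that satisfy a polynomial mass bound, under small Gaussian noise with an unknown common covariance. The bandwidth must lie in an explicit window, and the log sample size must be at least of the order of the inverse noise variance. The result covers fully observed curves under a source condition, and sparse curves observed at a fixed number of random times.

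*Key words and phrases:* Bayes risk; functional data analysis; graph Laplacian; sparse design; spectral clustering.

## 1. Introduction

Clustering seeks to recover group labels that were never recorded. Its natural benchmark is the Bayes classifier, which knows the distribution of every group. For functional data this benchmark is demanding, because the Bayes rule involves the inverse of a covariance operator, the groups need not be convex, and each curve may be observed only a few times.

Jacques and Preda (2014) survey the main approaches. Filtering methods apply a multivariate algorithm to basis coefficients (Abraham et al., 2003), or to the principal component scores of Yao et al. (2005) when the design is sparse. Model-based methods fit a parametric mixture (James and Sugar, 2003), and projection methods search for discriminating directions (Delaigle et al., 2019). Recently, Ren et al. (2025) proposed two-stage functional data spectral clustering (TSFDSC), which applies the normalized graph Laplacian to the coefficients. In several of their simulations it is far more accurate than k-means on the same coefficients. Their theory concerns the minimal normalized cut, for very dense designs and similarities bounded away from zero. It does not describe the labels, and it leaves sparse designs open.

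The general theory of spectral clustering does not give the error rate either. Von Luxburg et al. (2008) proved convergence of the eigenvectors. Closest to our work, Schiebinger et al. (2015) related the leading eigenspace to the kernel-smoothed component densities, and García Trillos et al. (2021) obtained a version for vanishing bandwidths. These approximations hold in mean square, so they do not resolve the rare observations on which errors occur. Lin et al. (2026) gave entrywise bounds and exact recovery results for multi-kernel matrices. Couillet and Benaych-Georges (2016) treated dimensions proportional to the sample size.

Optimal error exponents are known for other algorithms. Examples are methods based on principal components in isotropic Gaussian mixtures (Löffler et al., 2021; Abbe et al., 2022), and a modified Lloyd algorithm that estimates a well-conditioned covariance (Chen and Zhang, 2021). These results allow much higher effective dimension than ours. However, they concern clusters with a single center, and an exponent determines the risk only up to a factor that may diverge.

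In this article we determine the risk itself, as the error rate tends to zero. The contributions are threefold.

1. Under three conditions that involve no parametric model, spectral clustering agrees curve by curve with a supervised kernel classifier, apart from near ties and a small exceptional set (Theorem 2.1).
2. For Gaussian clusters with a common covariance of small effective dimension, it makes asymptotically the same mistakes as the ridge discriminant of Hastie et al. (1995) with known parameters (Theorem 2.2). This gives an exponential advantage over k-means when no mean difference is an eigenvector of the covariance (Corollary 2.1).
3. With a reweighted last step, it attains the Bayes risk with leading constant one (Theorem 2.3). This is proved for separated, connected clusters of arbitrary shape under small Gaussian noise, subject to the mass, smoothness, sample size and bandwidth conditions in Assumptions 2.4–2.6. Sparse irregular designs are included, and no mean, covariance or score is estimated.

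The rest of the paper is organized as follows. Section 2 presents the method and the theorems. Section 3 revisits a simulation design of Ren et al. (2025), and Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2. Main results

Let $(\beta_i,z_i)$, $1\le i\le n$, be i.i.d. copies of $(\beta,z)$. Here $\beta_i$ represents the $i$-th curve, and $z_i\in\{1,\dots,Q\}$ is its unobserved label. The number $Q\ge2$ and the probabilities $\pi_q=P(z=q)>0$ are fixed. The law $P_q$ of $\beta$ given $z=q$ may depend on $n$, and limits are taken as $n\to\infty$. We write $\Phi$ for the standard normal distribution function.

### 2.1 Curve representation

Under a common design, $\beta_i$ is a vector of basis coefficients, the vector of observations, or the curve itself. It belongs to a separable Hilbert space $\mathbb H$, and the similarity is
$$k(x,x')=\exp\{-\|x-x'\|^2/2\iota^2\}.\tag{2.1}$$

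Under a sparse random design, subject $i$ has responses $Y_{i1},\dots,Y_{im}$ at times $t_{i1},\dots,t_{im}$. We keep the times, put $\beta_i=(t_i,Y_i)\in[0,1]^m\times\mathbb R^m$, and use
$$k\{(t,x),(t',x')\}=k_b(t,t')\exp\{-\|x-x'\|^2/2\iota^2\},\qquad k_b(t,t')=\prod_{j=1}^m(1-|t_j-t_j'|/b)_+.\tag{2.2}$$

Both similarities are continuous and positive semidefinite, take values in $[0,1]$, and equal one on the diagonal. Theorem 2.1 uses only these properties.

### 2.2 Functional Data Spectral Clustering

**Algorithm 1.**

1. Form $W=(\omega_{ij})$ with $\omega_{ij}=k(\beta_i,\beta_j)$, the degrees $D_i=\sum_j\omega_{ij}$, the matrix $D=\mathrm{diag}(D_i)$, and $A=D^{-1/2}WD^{-1/2}$.
2. Let $V\in\mathbb R^{n\times Q}$ contain orthonormal eigenvectors for the $Q$ largest eigenvalues of $A$. Rescale its rows to unit vectors $\boldsymbol u_i$. A zero row is replaced by any unit vector.
3. Apply k-means to the $\boldsymbol u_i$, obtaining centers $\hat{\boldsymbol c}_q$ and labels $\hat z_i$.
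4. Compute the volumes $\hat v_q=\sum_{i:\hat z_i=q}D_i$, and set $\tilde z_i=\arg\max_q\hat v_q^{1/2}\langle\boldsymbol u_i,\hat{\boldsymbol c}_q\rangle$.

Throughout, k-means refers to any procedure whose cost is within a fixed factor of the minimum and which assigns each point to a nearest center. Steps 1–3 are the second stage of TSFDSC, with the row normalization of Ng et al. (2002). Step 4 is an addition. It is related to the conversion of eigenvectors into membership functions by Deuflhard and Weber (2005). Let $\hat N$ and $\tilde N$ be the numbers of errors of $\hat z$ and $\tilde z$, minimized over relabelings.

### 2.3 Theoretical Results

#### 2.3.1 Equivalence with a supervised classifier

Define
$$d_q(x)=\int k(x,y)P_q(dy),\qquad \bar d_q=\int d_q\,dP_q .$$
Let $1-\gamma_q$ be the second largest eigenvalue of the operator on $L^2(P_q)$ with kernel $k(x,y)/\{d_q(x)d_q(y)\}^{1/2}$, and put $\gamma=\min_q\gamma_q$. Consider sequences $\kappa\in(0,1]$ and $r\in[1/n,1)$ such that
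$$L=\kappa\log(1/r)\to\infty,\qquad\log(1/\kappa)=o(L).$$

**Assumption 2.1.** The quantity $M=\max_q\int d_q^{-1-\kappa}dP_q$ satisfies $\log M=o(L)$.

**Assumption 2.2.** $\log(1/\gamma)=o(L)$.

**Assumption 2.3.** For some constant $c>0$, $P\{\max_{q\ne z}d_q(\beta)\ge e^{-cL}d_z(\beta)\}=O(r)$.

Assumption 2.1 replaces the usual lower bound on the similarities and permits unbounded data. Assumption 2.2 says that no cluster is nearly disconnected. Assumption 2.3 says that the region where clusters overlap has probability $O(r)$.

**Theorem 2.1.** *Under Assumptions 2.1–2.3, there are a sequence $\alpha_n\to0$ and a random set $\mathcal E$ of $o_p(nr^{1+\kappa/2})$ indices with the following property. With probability tending to one, after one relabeling, every $i\notin\mathcal E$ satisfies*
$$\frac{d_{\hat z_i}(\beta_i)}{\bar d_{\hat z_i}^{1/2}}\ge(1-\alpha_n)\max_q\frac{d_q(\beta_i)}{\bar d_q^{1/2}},\qquad \pi_{\tilde z_i}d_{\tilde z_i}(\beta_i)\ge(1-\alpha_n)\max_q\pi_qd_q(\beta_i).\tag{2.3}$$
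*The same holds if $W$ is replaced by any positive semidefinite matrix with unit diagonal and entries $\omega_{ij}\{1+o_p(1)\}$, uniformly in $i,j$.*

The exceptional set is of smaller order than $nr$. Thus (2.3) describes the labels inside the overlap, where the errors are made.

**Remark 2.1.** Ren et al. (2025, Remark 2.2) point out that estimated scores are dependent across subjects. The last assertion of Theorem 2.1 requires uniform accuracy of the similarities, but no independence. We do not verify that accuracy for any particular score estimator.

#### 2.3.2 Gaussian clusters

Let $P_q=N(\mu_q,C)$ on $\mathbb H$, with distinct means and similarity (2.1). The space, the parameters and $\iota$ may depend on $n$. This includes spline coefficients of Gaussian curves measured with Gaussian error on a common grid. The ridge discriminant assigns $x$ to
$$\arg\min_q\|(C+\iota^2I)^{-1/2}(x-\mu_q)\|.\tag{2.4}$$
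Let $R_\iota$ be its error probability. For $\delta=\mu_q-\mu_{q'}$, put
$$a_{qq'}=\langle\delta,(C+\iota^2I)^{-1}\delta\rangle,\qquad b_{qq'}=\langle\delta,C(C+\iota^2I)^{-2}\delta\rangle,\qquad\Delta_\iota=\min_{q\ne q'}\frac{a_{qq'}}{\sqrt{b_{qq'}}}.$$
Let $\kappa=\iota^2/(\|C\|+\iota^2)$, and define the effective dimension $\mathcal D=\log\det(I+C/\iota^2)$.

**Theorem 2.2.** *Suppose that $\Delta_\iota^2=O(\min_{q\ne q'}a_{qq'})$ and $1+\mathcal D=o(\kappa\min\{\Delta_\iota^2,\log n\})$. Then, after relabeling, the sets of curves misclassified by $\hat z$ and by (2.4) differ in $o_p(nR_\iota)$ elements. In particular:*

- *if $nR_\iota\to\infty$, then $\hat N/(nR_\iota)\to1$ in probability;*
- *if $nR_\iota\to\lambda\in[0,\infty)$, then $\hat N$ converges in distribution to a Poisson variable with mean $\lambda$.*

**Corollary 2.1.** *Let $P_q=N(\mu_q,\varepsilon^2C)$ and $\iota=\varepsilon h$, where the distinct means, $C$ and $h>0$ are fixed and $\varepsilon\to0$. Suppose that no difference $\delta=\mu_q-\mu_{q'}$ is an eigenvector of $C$. Then $\Delta(h)=\varepsilon\Delta_\iota$ is strictly decreasing in $h$, with limit $\Delta(\infty)=\min_\delta\|\delta\|^2/\|C^{1/2}\delta\|$.*

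*Suppose also that $\liminf\varepsilon^2\log n>\Delta(\infty)^2/8$, and let $N_{\rm km}$ be the number of errors of k-means applied to the $\beta_i$. Then, for every $h>0$ and every $c<\{\Delta(h)^2-\Delta(\infty)^2\}/8$,*
$$P(\hat N\le e^{-c/\varepsilon^2}N_{\rm km})\to1 .$$

#### 2.3.3 Bayes efficiency for clusters of arbitrary shape

Given $z_i=q$, let the signal $\eta_i$ have an unknown law $G_q$. The noise level $\varepsilon$ tends to zero, and all other parts of the model are fixed. We consider two designs.

**(F) Common design.** We observe $\beta_i=\eta_i+\varepsilon Z_i\in\mathbb H$, where $Z_i\sim N(0,C)$ is independent of $(\eta_i,z_i)$, and $C$ is injective and of trace class. We impose the source condition that $\|C^{-3/2}\eta\|$ is bounded on the supports of the $G_q$. Signals are compared in the metric $\|C^{-1/2}(\eta-\eta')\|$. The similarity is (2.1).

**(S) Sparse random design.** For a fixed $m\ge1$, we observe
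$$Y_{ij}=\eta_i(t_{ij})+\varepsilon\{Z_i(t_{ij})+e_{ij}\},\qquad j=1,\dots,m.$$
Here $t_i\sim\Pi$, $Z_i$ is a centered Gaussian process with Lipschitz covariance, and the $e_{ij}$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. These are independent of each other and of $(\eta_i,z_i)$. The signals have a common Lipschitz constant and are compared in the uniform metric. The similarity is (2.2), with $b\asymp\varepsilon^4$.

In (S), write $\eta(t)=(\eta(t_j))_{j\le m}$, and let $\varepsilon^2C_t$ be the noise covariance matrix at the times $t$. In (F), regard $t$ as constant, with $\eta(t)=\eta$, $C_t=C$ and $k_b=1$. Write $\iota=\varepsilon h$ and $\mathcal D=\sup_t\log\det(I+C_t/h^2)$.

**Assumption 2.4.** Each of $G_1,\dots,G_Q,\Pi$ has compact connected support. For some $K$, each gives mass at least $\varrho^K$ to every ball of radius $\varrho\le1/2$ centered in its support.

**Assumption 2.5.** $\Delta=\inf\|C_t^{-1/2}\{\eta(t)-\eta'(t)\}\|>0$. The infimum is over $t$ in the support of $\Pi$, and over $\eta,\eta'$ in the supports of different $G_q$.

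**Assumption 2.6.** $\liminf\varepsilon^2\log n>0$, and
$$\mathcal D+\log(1/\varepsilon)=o(h^2/\varepsilon^2),\qquad h^4\log(1/\varepsilon)=o(\varepsilon^2).$$

Assumption 2.4 allows points, nested circles, sets with corners, and clusters of different dimensions. Assumption 2.5 says that the label could be read from the data in the absence of noise. The first part of Assumption 2.6 holds whenever the expected number of Bayes errors stays away from zero, by (S.9) below. The bandwidth conditions are made explicit in Section 2.4.

Let $R^*=\mathrm E\{1-\max_qP(z=q\mid\beta)\}$ be the Bayes risk.

**Theorem 2.3.** *Consider design (F) or (S) under Assumptions 2.4–2.6. If $nR^*\to\infty$, then*
$$\frac{\tilde N}{nR^*}\to1\quad\text{in probability},$$
*and every procedure based on $\beta_1,\dots,\beta_n$ makes at least $\{1-o_p(1)\}nR^*$ errors, even if it knows the model. If $nR^*\to0$, then $P(\tilde N=0)\to1$.*

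**Remark 2.2.** Step 4 is needed for the constant one. In (F), take $Q=2$ and let the $G_q$ be point masses with difference $\delta$. Put $g=C^{-1/2}\delta$. Then $\Delta^2-\Delta(h)^2$ is the squared distance from $g$ to the line spanned by $C(C+h^2I)^{-1}g$, so it is at most $h^4\|C^{-1}g\|^2=o(\varepsilon^2)$. Hence $R_\iota\sim\Phi(-\Delta/2\varepsilon)$, whereas $R^*\sim2\sqrt{\pi_1\pi_2}\,\Phi(-\Delta/2\varepsilon)$. If $nR^*\to\infty$, Theorem 2.2 gives $\hat N/(nR^*)\to1/(2\sqrt{\pi_1\pi_2})$ in probability.

### 2.4 Implementation

In design (S), and in design (F) with finitely many coefficients, the bandwidth conditions hold for
$$\iota\asymp\varepsilon^p,\qquad 3/2<p<2.$$
If the eigenvalues of $C$ are $O(j^{-a})$ with $a>1$, then $\mathcal D=O(h^{-2/a})$, and one may take $3/2<p<1+a/(a+1)$. In all these cases the bandwidth is smaller than the noise level.

Only the order of $\varepsilon$ is needed. Suppose that $\hat\varepsilon/\varepsilon$ is bounded away from zero and infinity in probability. Round $\hat\varepsilon$ to a power of two, and use it in place of $\varepsilon$ in $\iota$ and $b$. With probability arbitrarily close to one, the tuning parameters then belong to a bounded number of deterministic sequences, each covered by Theorem 2.3. Its conclusion therefore persists.

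## 3. A Simulation Design Revisited

In Scenario 3 of Ren et al. (2025), three mean curves differ by unit vertical shifts. The covariance has eigenfunctions $\sqrt2\sin\pi t$ and $\sqrt2\cos\pi t$, with eigenvalues $0.16$ and $0.1225$. Take equal proportions, use the $L^2$ norm and ignore the small measurement error. The unit shift has squared projection $8/\pi^2$ on the first eigenfunction and is orthogonal to the second. Hence
$$\Delta_\iota\approx2.78\,(1+0.0303/\iota^2),\qquad R_\iota=\tfrac43\Phi(-\Delta_\iota/2).$$

| $\iota$ | $\infty$ (nearest mean) | 0.5 | 0.25 | 0.15 |
|---|---|---|---|---|
| $R_\iota$ | 0.110 | 0.080 | 0.026 | 0.0007 |

The nearest-mean rule has normalized mutual information $0.66$. For this scenario, Table 5 of Ren et al. (2025) reports $0.65$–$0.67$ for k-means and $0.85$–$0.95$ for TSFDSC. Our theorems are asymptotic, so this comparison is only illustrative. It suggests that the gain comes from an implicit regularized inversion of the covariance, which operates even when the clusters are convex.

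## 4. Discussion

When errors are rare and Assumptions 2.1–2.3 hold, spectral clustering behaves like a supervised classifier. For Gaussian clusters its squared bandwidth is a ridge parameter. In the models of Theorem 2.3, neither the missing labels nor the unknown shapes and covariance affect the leading term of the risk.

The results do not cover error rates that stay bounded away from zero. Theorem 2.3 requires a common noise covariance and, in the sparse case, a common number of observations. Assumption 2.5 excludes groups that differ only in covariance. It also excludes designs in which all observation times can fall where curves from two groups cross. Finally, the sparse result concerns the similarity (2.2), and we make no efficiency claim for principal component scores.

## Supplementary Materials

Below, $K$ denotes a constant that may change from line to line, and $\lambda_j(\cdot)$ is the $j$-th largest eigenvalue.

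### S.1 A deterministic lemma

The proof uses the random walk of Meilă and Shi (2001). We run it for a time that is long enough to mix within clusters and too short to move between them; compare Maggioni and Murphy (2019). The mean-square step is the argument of Peng et al. (2017). The additional observation is that, from any vertex of large degree, the first step of the walk determines the embedding.

Let $W$ be positive semidefinite, with entries in $[0,1]$ and unit diagonal, so that $0\preceq A\preceq I$. For labels with no empty class, put
$$D_{iq}=\sum_{j:z_j=q}\omega_{ij},\qquad v_q=\sum_{i:z_i=q}D_i,\qquad v=\sum_qv_q,\qquad\varpi=\frac v{\min_qv_q}.$$
Let $\boldsymbol s_i$ be the unit row vector proportional to $(D_{iq}/\sqrt{v_q})_q$. Suppose that $\hat\gamma=1-\lambda_{Q+1}(A)>0$.

**Lemma S.1.** *Let $0<\tau\le1/2$ and $0<D_*\le n$. Suppose that a set $\mathcal B$ satisfies $|\mathcal B|\le\tau D_*$, and that*
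$$D_i\ge D_*,\qquad D_i-D_{iz_i}\le\tau D_i\qquad(i\notin\mathcal B).$$
*Put $\ell=1+\lceil\hat\gamma^{-1}\log\{n/(\tau D_*)\}\rceil$. Then there is an orthogonal matrix $O$ such that $\|\boldsymbol u_iO-\boldsymbol s_i\|\le K\varpi\ell\tau$ for every $i$ with $D_i\ge D_*$, including those in $\mathcal B$. The constant $K$ is universal.*

*Proof.* We may assume that $\varpi\ell\tau$ is below a small universal constant. Let $U$ have the orthonormal columns $D^{1/2}1_{\{z_\cdot=q\}}/\sqrt{v_q}$. Since $v\ge(n-|\mathcal B|)D_*\ge nD_*/2$,
$$\sum_i(D_i-D_{iz_i})\le\tau v+n|\mathcal B|\le3\tau v.\tag{S.1}$$
Hence $\phi=\mathrm{tr}\,U^\top(I-A)U\le3\varpi\tau$. The variational principle gives $\lambda_Q(A)\ge1-\phi$. Since $I-A\succeq\hat\gamma(I-VV^\top)$, we also have $\|(I-VV^\top)U\|^2\le\phi/\hat\gamma$.

The singular values of $H=(V^\top AV)^\ell V^\top U$ therefore lie in $[1-\ell\phi-\phi/\hat\gamma,1]$. As $1/\hat\gamma\le\ell/\log2$, the orthogonal polar factor $O$ of $H$ satisfies $\|H-O\|\le K\varpi\ell\tau$.

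Write $A^\ell U=VH+A^\ell(I-VV^\top)U$, and fix $i$ with $D_i\ge D_*$. Row $i$ of $A^{1/2}$ has norm $A_{ii}^{1/2}=D_i^{-1/2}$. After division by $\sqrt{D_i}$, row $i$ of the last term thus has norm at most
$$(1-\hat\gamma)^{\ell-1}/D_i\le\tau/n\le\tau/\sqrt v .$$

Let $X_0=i,X_1,\dots$ be the walk with transition matrix $D^{-1}W$. Row $i$ of $A^\ell U$, divided by $\sqrt{D_i}$, is $(P(z_{X_\ell}=q)/\sqrt{v_q})_q$. From a vertex of degree at least $D_*$, the walk enters $\mathcal B$ with probability at most $|\mathcal B|/D_*\le\tau$. From outside $\mathcal B$, it changes label with probability at most $\tau$. Thus $P(z_{X_\ell}\ne z_{X_1})\le2\ell\tau$.

Moreover, $P(z_{X_1}=q)=D_{iq}/D_i$. The vector $\boldsymbol p_i=(D_{iq}/(D_i\sqrt{v_q}))_q$ has norm at least $v^{-1/2}$, by the Cauchy–Schwarz inequality. Writing $V_i$ for row $i$ of $V$, we obtain
$$\|V_iH/\sqrt{D_i}-\boldsymbol p_i\|\le(4\ell\tau\sqrt\varpi+\tau)\|\boldsymbol p_i\|.$$
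Normalize both vectors and replace $H$ by $O$. ∎

### S.2 Proof of Theorem 2.1

We may take $c\le1/5$. Put
$$d=\sum_q\pi_qd_q,\qquad\tau=e^{-cL/2},\qquad d_*=r/\tau^2=r^{1-c\kappa}\le1.$$
Call a quantity *negligible* if it is $O(e^{-c'L})$ for some constant $c'>0$. Multiplication by $e^{o(L)}$ preserves this property. We use the bounds
$$\mathrm E\,d(\beta)^{-1-\kappa}\le KM,\qquad 1/M\le\bar d_q\le1,\qquad n^{-\kappa}\le r^\kappa=e^{-L}.$$
The lower bound on $\bar d_q$ is Jensen's inequality. Statements about the sample below hold with probability tending to one.

*Step 1: exceptional sets.* Let $\mathcal E=\{i:d(\beta_i)<d_*\}$. Let $\mathcal B$ be its union with the set of indices at which the event in Assumption 2.3 occurs. Markov's inequality gives
$$\mathrm E|\mathcal E|\le KnMd_*^{1+\kappa}\le KMnre^{-3L/5}=o(nr^{1+\kappa/2}).$$
Hence $\mathrm E|\mathcal B|=O(nr)$. Also,
$$\mathrm E\sum_{i\in\mathcal B}\{nd(\beta_i)\}^{-1}\le O(r/d_*)+KMd_*^\kappa=O(\tau^2).$$
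Therefore
$$|\mathcal B|\le\tau nd_*,\qquad\sum_{i\in\mathcal B}\{nd(\beta_i)\}^{-1}\le\tau.\tag{S.2}$$

*Step 2: degrees and volumes.* We claim that
$$|D_{iq}-n\pi_qd_q(\beta_i)|\le\tau nd(\beta_i)\quad\text{for all }i,q.\tag{S.3}$$
Given $\beta_i$, Bernstein's inequality bounds the failure probability for one pair $(i,q)$ by
$$K\exp\{-\tau^2nd(\beta_i)/K\}\le K\{\tau^2nd(\beta_i)\}^{-1-\kappa}.$$
The diagonal term is harmless, because the bound is trivial when $\tau nd(\beta_i)\le4$. Taking expectations and summing gives $K\tau^{-4}Mn^{-\kappa}\to0$, which proves (S.3).

By (S.2) and (S.3), the conditions on $\mathcal B$ in Lemma S.1 hold with $D_*=nd_*/2$ and with $\tau'=4Q\tau$ in place of $\tau$.

The bounded V-statistic $n^{-2}\sum_{z_i=z_j=q}\omega_{ij}$ equals $\pi_q^2\bar d_q+O_p(n^{-1/2})$. Together with (S.1), this shows that
$$v_q/(n^2\pi_q^2\bar d_q)-1\ \text{ is negligible},\qquad\varpi\le KM.\tag{S.4}$$

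*Step 3: the sample gap.* Write $k(x,y)=\langle\Psi(x),\Psi(y)\rangle$ with $\|\Psi\|=1$. Following Rosasco et al. (2010), we pass to operators on the feature space:
$$\hat\Sigma_q=\frac1{n\pi_q}\sum_{i:z_i=q}\frac{\Psi(\beta_i)\otimes\Psi(\beta_i)}{d_q(\beta_i)},\qquad\Sigma_q=\mathrm E\hat\Sigma_q .$$
Here $\lambda_2(\Sigma_q)=1-\gamma_q$. For independent Hilbert-valued variables $\Xi_i$ and $1\le p\le2$, symmetrization gives
$$\mathrm E\Big\|\sum_i(\Xi_i-\mathrm E\Xi_i)\Big\|^p\le2^p\sum_i\mathrm E\|\Xi_i\|^p.$$
Hence $\mathrm E\|\hat\Sigma_q-\Sigma_q\|_{\rm HS}^{1+\kappa}\le KMn^{-\kappa}$, and so $\|\hat\Sigma_q-\Sigma_q\|\le\tau$.

The block of $A$ indexed by class $q$ is the Gram matrix of the vectors $\Psi(\beta_i)/\sqrt{D_i}$. By (S.3), $D_i\ge(1-Q\tau)n\pi_qd_q(\beta_i)$. The second eigenvalue of this block is therefore at most $(1-\gamma+\tau)/(1-Q\tau)$.

Now consider the entries of $A$ that join different classes. Those with both indices outside $\mathcal B$ form a matrix of norm at most $\tau'$, by $2|f_if_j|\le f_i^2+f_j^2$. The remaining ones are nonnegative and are bounded entrywise by $I_{\mathcal B}A+AI_{\mathcal B}$, where $I_{\mathcal B}$ is the coordinate projection. Since $A^2\preceq A$,
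$$\|I_{\mathcal B}A\|^2\le\mathrm{tr}(I_{\mathcal B}AI_{\mathcal B})=\sum_{i\in\mathcal B}D_i^{-1}\le2\tau .$$
Weyl's inequality and Assumption 2.2 now give $\hat\gamma\ge\gamma/2$.

*Step 4: rounding.* We have $\ell\le K\gamma^{-1}\log(1/r)=KL/(\gamma\kappa)=e^{o(L)}$. By Lemma S.1, $\boldsymbol u_iO-\boldsymbol s_i$ is negligible, uniformly in $i\notin\mathcal E$.

For $i\notin\mathcal B$, the vector $\boldsymbol s_i$ differs negligibly from the coordinate vector $\boldsymbol e_{z_i}$. Also $|\mathcal B|/n\le\tau$. Thus the k-means cost divided by $n$ is negligible. Each class has at least $n\pi_q/2$ members outside $\mathcal B$. After relabeling, it follows that every $\hat{\boldsymbol c}_qO-\boldsymbol e_q$ is negligible. Hence $\hat z_i=z_i$ outside $\mathcal B$, and $\hat v_q/v_q-1$ is negligible.

For $i\notin\mathcal E$, the label $\hat z_i$ now maximizes $s_{iq}$, and $\tilde z_i$ maximizes $(v_q/v)^{1/2}s_{iq}$, up to negligible errors. These maxima are at least $(Q\varpi)^{-1/2}$. The two labels therefore maximize $D_{iq}/\sqrt{v_q}$ and $D_{iq}$, respectively, within a factor $1-o(1)$. Substituting (S.3) and (S.4) proves (2.3), because $\tau\sqrt M\to0$.

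Finally, multiplying the weights by $1+o_p(1)$ changes all degrees and volumes by such a factor. The same is true of $\hat\gamma$, by the min–max principle for $\sum\omega_{ij}(f_i-f_j)^2/(2\sum D_if_i^2)$. The conditions of Lemma S.1 hold with room to spare, so Step 4 applies to the perturbed matrix. ∎

### S.3 Proofs of Theorem 2.2 and Corollary 2.1

We first record three Gaussian facts. Let $T=C(C+\iota^2I)^{-1}$ have eigenvalues $T_j\le1-\kappa$. For the law $N(\mu,C)$, the degree function is
$$d(x)=e^{-\mathcal D/2}\exp\{-\tfrac12\|(C+\iota^2I)^{-1/2}(x-\mu)\|^2\}.\tag{S.5}$$

At $x=\mu+C^{1/2}\xi$, where $\xi$ has independent standard normal coordinates, the expression in braces is $-\langle\xi,T\xi\rangle/2$. Since $1-(1+\kappa)T_j\ge(1-T_j)^2$,
$$\mathrm E\,d^{-1-\kappa}=e^{(1+\kappa)\mathcal D/2}\prod_j\{1-(1+\kappa)T_j\}^{-1/2}\le e^{2\mathcal D}.\tag{S.6}$$

Next, multiply $N(\mu,C)\otimes N(\mu',C')$ by the kernel (2.1) and normalize. The result is a Gaussian law whose two regression operators are $T$ and its analogue $T'$. Its squared canonical correlations are the eigenvalues of $TT'$. For jointly Gaussian variables, the maximal correlation between square-integrable functions equals the largest canonical correlation (Kolmogorov and Rozanov, 1960). If $\|T\|,\|T'\|\le1-\kappa$, then under this law
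$$\mathrm E\{f(x)-f'(y)\}^2\ge\kappa\{\mathrm{Var}f(x)+\mathrm{Var}f'(y)\}+\{\mathrm Ef(x)-\mathrm Ef'(y)\}^2.\tag{S.7}$$

*Proof of Theorem 2.2.* By (S.6) and (S.7), $M\le e^{2\mathcal D}$ and $\gamma\ge\kappa\ge e^{-\mathcal D}$. By (S.5), the $\bar d_q$ are equal, and maximizing $d_q$ is the rule (2.4). Under $P_q$, the variable $\log(d_q/d_{q'})$ has law $N(a_{qq'}/2,b_{qq'})$.

Put $R_0=\Phi(-\Delta_\iota/2)$, so that $R_\iota\asymp R_0$. Choose $K_1$ with $\Delta_\iota^2\le K_1\min a_{qq'}$. We use the inequality $\Phi(-x+y)\le\Phi(-x)e^{y(x+1)}$ for $x,y\ge0$. For $0\le s\le\Delta_\iota^2/(2K_1)$ and large $n$, it gives
$$P\Big(\max_{q\ne z}d_q\ge e^{-s}d_z\Big)\le Q\,\Phi(-\Delta_\iota/2+K_1s/\Delta_\iota)\le QR_0e^{K_1s}.$$

Take $r=\max(R_0^{1-\kappa/4},1/n)$. Then $L\asymp\kappa\min(\Delta_\iota^2,\log n)$, and Assumptions 2.1–2.3 hold with $c=1/(4K_1)$. Since $(1-\kappa/4)(1+\kappa/2)\ge1+\kappa/8$, we have $|\mathcal E|=o_p\{\max(nR_0,1)\}$. As $|\mathcal E|$ is an integer, it is $o_p(nR_0)$.

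Outside $\mathcal E$, the two error sets can differ only if $|\log(d_{z_i}/d_{q'})(\beta_i)|\le2\alpha_n$ for some $q'\ne z_i$. Put $x=a_{qq'}/(2\sqrt{b_{qq'}})\ge\Delta_\iota/2$ and $y=4K_1\alpha_n/\Delta_\iota^2$. For each pair, the probability of this event is at most $2xy\,\Phi'\{x(1-y)\}$, and it is zero if $b_{qq'}=0$. This bound is largest at $x=\Delta_\iota/2$, where it is $O(\alpha_nR_0)$.

Finally, the number of errors of (2.4) is binomial with parameters $n$ and $R_\iota$. The two limits follow. ∎

*Proof of Corollary 2.1.* Fix $\delta$, and put $s=h^2$ and $m_j=\langle\delta,(C+sI)^{-j}\delta\rangle$. The squared separation of this pair is $m_1^2/(m_1-sm_2)$, and
$$\frac{d}{ds}\log\frac{m_1^2}{m_1-sm_2}=-\frac{2s(m_1m_3-m_2^2)}{m_1(m_1-sm_2)}<0$$
by the strict Cauchy–Schwarz inequality. The limit as $s\to\infty$ is immediate. Theorem 2.2 gives $\hat N=O_p(ne^{-\Delta(h)^2/8\varepsilon^2})$.

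The k-means cost for the $\beta_i$ is $O_p(n\varepsilon^2)$, so its centers converge to the $\mu_q$. Choose $\delta=\mu_{q'}-\mu_q$ attaining $\Delta(\infty)$. For small $y>0$, put
$$x=\mu_q+(1+y)\frac{\|\delta\|^2}{2\langle\delta,C\delta\rangle}\,C\delta .$$
This point is strictly closer to $\mu_{q'}$ than to $\mu_q$. With probability tending to one, k-means therefore misclassifies all class-$q$ curves in a small fixed ball around $x$.

By the Cameron–Martin formula and symmetry, this ball has $P_q$-probability at least $\frac12\exp\{-(1+y)^2\Delta(\infty)^2/8\varepsilon^2\}$ for small $\varepsilon$. For small $y$, the expected number of class-$q$ curves in it diverges. Apply Chebyshev's inequality and let $y\downarrow0$. ∎

### S.4 Proof of Theorem 2.3

Let $\theta=(t,\eta)$ have law $H_q=\Pi\otimes G_q$, and use the maximum of the two metrics. Put $P_\theta=N(\eta(t),\varepsilon^2C_t)$, and let $d_\theta$ be its degree function (S.5). Then
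$$d_q(t,x)=\int k_b(t,t')\,d_{\theta'}(x)\,H_q(d\theta').$$
Set $\rho=\Delta^2/(8\varepsilon^2)$ and $\kappa=h^2/(h^2+\sup_t\|C_t\|)$. Assumption 2.6 gives $\kappa\asymp h^2$ and $\mathcal D+\log(1/\varepsilon)=o(\kappa\rho)$. In particular, $\varepsilon^2=o(\kappa)$.

Let $\mathcal N(\theta)$ be the ball around $\theta$ of radius $\varrho$, where $\varrho=b/2$ in (S) and $\varrho=\varepsilon^4$ in (F). It has mass at least $\varepsilon^K$, and $k_b\ge1/K$ on it.

For fixed $\theta$, write $x=\eta(t)+\varepsilon C_t^{1/2}\xi$, $T=C_t(C_t+h^2I)^{-1}$ and $J=I-T$. For $B\in\{I,T,J\}$, define
$$\psi_B(u)=\frac{\langle\xi,Bu\rangle}{\varepsilon}-\frac{\langle u,Bu\rangle}{2\varepsilon^2},$$
so that $\psi_I=\psi_T+\psi_J$. If $k_b(t,t')>0$, then (S.5) gives
$$\log\frac{d_{\theta'}(x)}{d_\theta(x)}=\psi_T(u)+\chi,\qquad u=C_t^{-1/2}\{\eta'(t')-\eta(t)\}.\tag{S.8}$$
In (F), $\chi=0$. In (S), $|\chi|\le K\varepsilon^2+K\varepsilon^4\|\xi\|^2$, because $\|C_t-C_{t'}\|\le K\varepsilon^4$ and $C_t\succeq\sigma^2I$. The vectors $u$ and $C_t^{-1}u$ are bounded, and $\|u\|\le K\varepsilon^4$ when $\theta'\in\mathcal N(\theta)$. All estimates below are uniform in $\theta$.

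**Step 1: the inverse degree.** Restrict the integral defining $d_q$ to $\mathcal N(\theta)$, and apply Jensen's inequality to (S.8). This gives
$$d_q(t,x)\ge\varepsilon^Kd_\theta(x)\exp\{\langle\xi,y\rangle-K\varepsilon^4\|\xi\|^2\},$$
where $y$ is a deterministic vector with $\|y\|\le K\varepsilon^3$. The quadratic term is absent in (F).

Now repeat the Gaussian integral (S.6). Its precisions are at least $\kappa^2$, and $\varepsilon^4=o(\kappa^2)$. The two extra terms therefore contribute a bounded factor. Hence $M\le\varepsilon^{-K}e^{2\mathcal D}$.

**Step 2: the within-cluster gap.** We show that $\gamma\ge\varepsilon^K$. Let $f(t,x)$ be bounded, and put
$$\mathcal I=\iint k(\beta,\beta')\{f(\beta)-f(\beta')\}^2P_q(d\beta)P_q(d\beta').$$
For $s=(\theta,\theta')$, let $w(s)$ be the total mass of $k\,dP_\theta\,dP_{\theta'}$. When $w(s)>0$, let $\Gamma_s\propto d_{\theta'}P_\theta$ be the normalized first marginal. Let $F(s)$ and $\nu(s)$ be the mean and variance of $f(t,\cdot)$ under $\Gamma_s$. Write $\bar s=(\theta',\theta)$. Integrals over $s$ are with respect to $H_q\otimes H_q$. By (S.7),
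$$\mathcal I\ge\int w(s)\big[2\kappa\nu(s)+\{F(s)-F(\bar s)\}^2\big].$$

Take $s_1=(\theta,\theta_1)$ with $\theta_1\in\mathcal N(\theta)$. We claim that $\Gamma_s(d_{\theta'}\le2d_{\theta_1})\ge1/4$ for small $\varepsilon$.

If $\chi$ is omitted from (S.8), then under $\Gamma_s$ the variable $\xi$ is Gaussian, with mean $(I+T)^{-1}Tu/\varepsilon$ and covariance $(I+T)^{-1}$. Since $T(I+T)^{-1}\preceq I/2$, the normal variable $\psi_T(u)$ has nonpositive mean. It is therefore nonpositive with probability at least $1/2$. The corresponding variable for $\theta_1$ has mean $O(\varepsilon^2)$ and standard deviation $O(\varepsilon^3)$. In (S), the bound on $\chi$ gives $\mathrm Ee^{|\chi|}\to1$ under this Gaussian law. Thus $\chi\to0$ in probability, and restoring it changes the law by $o(1)$ in total variation. This proves the claim.

On the set in the claim, $w(s)\Gamma_s\le Kw(s_1)\Gamma_{s_1}$. Integrate the inequality
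$$\{F(s)-F(s_1)\}^2\le2\{f-F(s)\}^2+2\{f-F(s_1)\}^2$$
over that set to obtain
$$w(s)\{F(s)-F(s_1)\}^2\le K\{w(s)\nu(s)+w(s_1)\nu(s_1)\}.$$
Let $\bar F(\theta)$ be the average of $F(s_1)$ over $\theta_1\in\mathcal N(\theta)$. Averaging the last bound gives
$$\int w(s)\{F(s)-\bar F(\theta)\}^2\le\varepsilon^{-K}\mathcal I.$$
Passing from $\bar F(\theta)$ to $\bar F(\theta')$ through $F(s)$ and $F(\bar s)$ then gives
$$\int w(s)\{\bar F(\theta)-\bar F(\theta')\}^2\le\varepsilon^{-K}\mathcal I.$$

A Gaussian integral shows that
$$w(s)=\frac{k_b(t,t')}{\det\{I+(C_t+C_{t'})/h^2\}^{1/2}}\exp\Big[-\frac{\|(C_t+C_{t'}+h^2I)^{-1/2}\{\eta(t)-\eta'(t')\}\|^2}{2\varepsilon^2}\Big].$$
Hence $w(s)\ge\bar w/K$ for $\theta'\in\mathcal N(\theta)$, where $\bar w=\sup w$.

By Assumption 2.4, the support of $H_q$ is covered by at most $\varepsilon^{-K}$ open balls of radius $\varrho/4$, each centered in the support and of mass at least $\varepsilon^K$. Their intersection graph is connected. Consider two balls that intersect or coincide. The two conditional variances of $\bar F$ and the squared difference of its two conditional means have sum at most $\varepsilon^{-K}\mathcal I/\bar w$. Summing along paths gives $\bar w\,\mathrm{Var}_{H_q}\bar F\le\varepsilon^{-K}\mathcal I$.

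With $f_0=\int\bar F\,dH_q$, we conclude that
$$\int(f-f_0)^2d_q\,dP_q=\int w(s)\big[\nu(s)+\{F(s)-f_0\}^2\big]\le\varepsilon^{-K}\mathcal I.$$
This is the required bound on $\gamma_q$.

**Step 3: the overlap and the Bayes risk.** Fix $\theta=(t,\eta)$ in cluster $q$, and let $\xi$ be standard normal. Represent each signal $\eta'$ by $u=C_t^{-1/2}\{\eta'(t)-\eta(t)\}$, and put
$$p_{q'}=\int e^{\psi_I(u)}G_{q'}(d\eta'),\qquad\tilde p_{q'}=\int e^{\psi_T(u)}G_{q'}(d\eta').$$
By the Cameron–Martin formula, the posterior probabilities are proportional to $\pi_{q'}p_{q'}$.

By Fernique's theorem, we can choose $K_0$ so that $\Omega=\{\|C_t^{1/2}\xi\|\le K_0/\varepsilon\}$ has probability at least $1-e^{-2\rho}$. On $\Omega$, (S.8) shows that the $d_{q'}(t,x)$ are proportional to $\{1+O(\varepsilon^2)\}\tilde p_{q'}$. Moreover,
$$|\langle\xi,By\rangle|\le\|C_t^{1/2}\xi\|\,(\|y\|\,\|C_t^{-1}y\|)^{1/2}.$$
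On $\Omega$, each $\psi_B$ thus varies by $O(\varepsilon)$ between signals at distance at most $\varepsilon^6$. In particular, $\tilde p_q\ge e^{-\Lambda}$, where $\Lambda$ is a fixed positive multiple of $\log(1/\varepsilon)$. Fix $\varepsilon^6$-nets of the supports, with at most $\varepsilon^{-K}$ points in all.

Choose $\varsigma=Kh^2/\varepsilon$ so that $\|J(u-u')\|\le\varepsilon\varsigma$ for all pairs of signals. Assumption 2.6 gives $\varsigma^2\Lambda\to0$. If $u'$ belongs to another cluster, then for all real $y$,
$$\mathrm Ee^{\psi_I(u')/2+y\psi_J(u')}=\exp\Big(-\frac{\|u'\|^2}{8\varepsilon^2}+\frac{y^2\|Ju'\|^2}{2\varepsilon^2}\Big)\le e^{-\rho+y^2\varsigma^2/2}.\tag{$*$}$$

On $\Omega$, the inequality $d_{q'}\ge e^{-a}d_q$ forces $\psi_T(u')\ge-a-2\Lambda$ at some net point of cluster $q'$. Taking $y=-1/2$ in $(*)$ gives, for $a\ge0$,
$$P\Big(\max_{q'\ne z}d_{q'}\ge e^{-a}d_z\Big)\le\varepsilon^{-K}e^{a/2-\rho}.\tag{$**$}$$

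The case $a=0$ bounds $R^*$ from above. For a lower bound, restrict $t,\eta,\eta'$ to balls of radius $\varepsilon^2$ around a triple attaining $\Delta$. Each resulting pair of Gaussian laws has overlap $\int\min(dP_\theta,dP_{\theta'})\ge2\Phi\{-(\Delta+K\varepsilon^2)/2\varepsilon\}$. By concavity of the minimum and Assumption 2.4,
$$\varepsilon^Ke^{-\rho}\le R^*\le\varepsilon^{-K}e^{-\rho}.\tag{S.9}$$

Take $r=\max\{e^{-\rho(1-\kappa/4)},1/n\}$. Then $L\asymp\kappa\rho$ and $L\le\kappa\rho$. Steps 1 and 2 and $(**)$ verify Assumptions 2.1–2.3 with $c=1/5$. By (S.9), $e^{-\rho(1+\kappa/8)}=o(R^*)$. Theorem 2.1 therefore applies, with $|\mathcal E|=o_p\{\max(nR^*,1)\}$.

**Step 4: kernel ratios and likelihood ratios.** Call an event *rare* if its probability is $o(\varepsilon^Ke^{-\rho})$ for every $K$. By (S.9), such an event has probability $o(R^*)$. We prove that, outside a rare event,
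$$\tilde p_{q'}\ge\tfrac12\pi_q\tilde p_q\quad\Longrightarrow\quad\frac{p_{q'}}{p_q}\ge\{1-o(1)\}\frac{\tilde p_{q'}}{\tilde p_q}\qquad(q'\ne q).\tag{S.10}$$

Choose $\alpha\to0$ with $\alpha\ge\sqrt\varepsilon$ and $\alpha^2/(\varsigma^2\Lambda)\to\infty$. For $u$ in cluster $q$ and $u'$ in another cluster, define
$$E_1=\{\psi_T(u')\ge-3\Lambda,\ \psi_J(u')\le-\alpha\},$$
$$E_2=\{\psi_I(u')\ge-3\Lambda,\ \psi_I(u)\ge-3\Lambda,\ \psi_J(u)\ge\alpha\}.$$
Markov's inequality and $(*)$ with $y=-\alpha/\varsigma^2$ give
$$P(E_1)\le\exp\{3\Lambda/2+\alpha/2-\rho-\alpha^2/(2\varsigma^2)\}.$$
Thus $E_1$ is rare.

For $E_2$, suppose first that $\|u\|\ge\varepsilon\alpha/\varsigma$. Both $\|u'\|$ and $\|u'-u\|$ are at least $\Delta$, so
$$\mathrm Ee^{\psi_I(u')/2+\psi_I(u)/4}=\exp\Big(-\frac{\|u'\|^2+\|u'-u\|^2}{16\varepsilon^2}-\frac{\|u\|^2}{32\varepsilon^2}\Big)\le e^{-\rho-\alpha^2/(32\varsigma^2)}.$$
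Markov's inequality shows that $E_2$ is rare.

Suppose instead that $\|u\|<\varepsilon\alpha/\varsigma$. Tilt the law of $\xi$ by $e^{\psi_I(u')/2}$, whose expectation is at most $e^{-\rho}$. Under the tilted law, $\psi_J(u)$ is normal, with standard deviation at most $\varsigma$ and mean
$$\langle J(u'-u),u\rangle/(2\varepsilon^2)\le\alpha/2.$$
Hence $P(E_2)\le\exp\{3\Lambda/2-\rho-\alpha^2/(8\varsigma^2)\}$, and $E_2$ is again rare.

Exclude $\Omega^c$, and exclude $E_1$ and $E_2$ for all net points. The union of these events is rare. Assume the premise of (S.10).

Signals in cluster $q'$ with $\psi_T<-2\Lambda$ contribute at most $e^{-2\Lambda}=o(\tilde p_{q'})$ to $\tilde p_{q'}$. All its other signals satisfy $\psi_I\ge\psi_T-2\alpha$, because $E_1$ fails at a nearest net point. Thus $p_{q'}\ge\{1-o(1)\}\tilde p_{q'}$, and some net point $u'$ has $\psi_I(u')\ge-3\Lambda$.

Since $E_2$ fails, every signal in cluster $q$ with $\psi_I\ge-2\Lambda$ then satisfies $\psi_I\le\psi_T+2\alpha$. Hence
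$$p_q\le e^{2\alpha}\tilde p_q+e^{-2\Lambda}=\{1+o(1)\}\tilde p_q.$$
This proves (S.10).

**Step 5: counting errors.** Write $\pi_{iq}=P(z_i=q\mid\beta_i)$ and $\pi_i^*=\max_q\pi_{iq}$. By (2.3) and (S.10), there is a deterministic $\alpha'\to0$ such that, after relabeling,
$$\tilde N\le\#\{i:\tilde z_i\ne z_i,\ \pi_{i\tilde z_i}\ge(1-\alpha')\pi_{iz_i}\}+o_p\{\max(nR^*,1)\}.$$

Condition on the data and on any randomization in the algorithm, and fix one of the $Q!$ relabelings. The true labels are then independent, with probabilities $\pi_{iq}$. We claim that the $i$-th event in the count has probability at most $(1-\pi_i^*)/(1-\alpha')$.

This is clear if $\tilde z_i$ is a most probable label. It is also clear if $\pi_{i\tilde z_i}<(1-\alpha')\pi_i^*$, since the event then excludes the most probable label. In the remaining case,
$$1-\pi_{i\tilde z_i}\le1-\pi_i^*+\alpha'\pi_i^*,\qquad(1-\alpha')\pi_i^*\le\pi_{i\tilde z_i}\le1-\pi_i^*,$$
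and the claim follows.

The sum $\sum_i(1-\pi_i^*)$ has mean $nR^*$ and variance at most $nR^*$. If $nR^*\to\infty$, Chebyshev's inequality and a union bound over relabelings give $\tilde N\le\{1+o_p(1)\}nR^*$. If $nR^*\to0$, Markov's inequality gives $P(\tilde N=0)\to1$.

For any procedure and any fixed relabeling, the errors are conditionally independent, with probabilities at least $1-\pi_i^*$. The same use of Chebyshev's inequality gives the lower bound $\{1-o_p(1)\}nR^*$. ∎
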